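# Signal-Independent Thresholds and Perfect Reconstruction using Spike Trains

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensory neuron has to set its threshold before it knows the stimulus. Chattopadhyay and Banerjee showed that a sum of shifted kernels can be recovered from the spikes of a convolve-then-threshold ensemble, using thresholds chosen for that particular signal. We determine when one choice of thresholds serves all bounded signals with a given number of components. For piecewise smooth kernels this is possible for every number of components unless all cross-correlations of the kernels are exponential splines, in which case no threshold rule succeeds. No separation between the components is assumed. If one kernel is smooth, its spikes alone determine infinite streams built from arbitrary continuous kernels. If all kernels are smooth, reconstruction is Lipschitz stable. Finally, a randomly perturbed neuron achieves perfect reconstruction at a spike rate within a factor $3+o(1)$ of a lower bound.

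## 1 Introduction

Many sensory pathways turn a continuous stimulus into spikes in a nearly deterministic way, and it is natural to ask which stimuli survive this conversion without loss. Chattopadhyay and Banerjee [1] studied neurons that filter their input and fire when the result meets a threshold. They proved that a finite sum of shifted, inverted kernels is recovered exactly for suitable thresholds. Their proof sets the thresholds so that a spike falls at the position of every component, and so the encoder must already know the signal. Their later work [2] retains this hypothesis. With fixed thresholds, both papers give only approximate recovery, under a frame condition and an assumption on where the spikes fall.

Fixed encoders have been studied in the theory of time encoding, first for bandlimited signals [3] and then for signals with a finite rate of innovation [4]. Alexandru and Dragotti [5] used spline filters to recover separated pulses and bursts. Separation can be avoided with a specially designed filter, such as a hyperbolic secant for Dirac streams [6], or an alias-cancelling filter, with which $2N+2$ spikes determine $N$ copies of one pulse [7, 8]. Closest to our setting, Florescu [9] treated a general pulse with a rising onset, for a single pulse shape and at a spike rate that grows as the minimum separation shrinks. General results on identification from $2d+1$ measurements [10, 11] require analytic models and generically chosen measurements. Here the kernels have compact support and the signal itself selects the sampling times.

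We show that the kernels and the threshold law of [1], with parameters fixed in advance, determine every bounded signal with $N$ components. The components may have several shapes and may overlap, nearly coincide or nearly cancel. Among piecewise smooth ensembles there is one family of exceptions, which we identify exactly. One additional smooth neuron removes the exception and also covers arbitrary continuous kernels. The decoder has to be nonlinear. We prove uniqueness and stability, but do not give a fast algorithm. For one pulse shape and a designed filter, [7, 8] use fewer spikes and are constructive.

Sections 2 and 3 describe coding and decoding. Section 4 proves the perfect reconstruction theorem and Section 5 its stable version. Section 6 treats the spike rate, Section 7 gives examples, and Section 8 concludes.

## 2 Coding

The kernels $K^1,\dots,K^n$ are nonzero real continuous functions on $[0,T]$, extended by zero. A kernel is *smooth* if it is $C^\infty$ on $\mathbb R$, and *piecewise smooth* if it is $C^\infty$ outside a finite set. An input $X$ vanishes for $t<0$ and satisfies $\|X\|_\infty\le b$. Signals that agree almost everywhere are identified.

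The *potential* of neuron $j$ is the continuous function $V_X^j=X*K^j$. Starting from $s^j_0=0$, the neuron fires at the first time $s^j_k>s^j_{k-1}$ at which
$$V^j_X(s^j_k)=A(s^j_k-s^j_{k-1}),\qquad A(u)=M-(M-C)\min(u/\delta,1).\tag{1}$$
This is the after-hyperpolarization law of [1], with peak $M$, baseline $C$ and refractory period $\delta$. We assume
$$C<-B,\qquad M>B,\qquad\text{where } B=b\max_j\|K^j\|_1.\tag{2}$$
A negative baseline amounts to the constant bias that is usual in time encoding [3]. With a positive baseline, all sufficiently weak signals would be silent.

Since $|V^j_X|\le B$, the intermediate value theorem gives
$$\delta\,\frac{M-B}{M-C}\le s^j_k-s^j_{k-1}<\delta.\tag{3}$$
Call a set *$\delta$-dense* in an interval if it meets every closed subinterval of length $\delta$. By (1) and (3), the spike train reveals $V_X^j$ on the set $(-\infty,0]\cup\{s^j_k:k\ge1\}$, which is $\delta$-dense in $\mathbb R$.

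Our impossibility result allows more general encoders. A *threshold rule* assigns to each finite spike history of the ensemble a continuous threshold function for each neuron, valid until the next spike. A neuron fires when its potential equals its threshold. We require only that the zero input produce finitely many spikes in bounded time.

## 3 Decoding

A signal $Y$ is *consistent* with a spike fired against $X$ by neuron $j$ at time $s$ if $V^j_Y(s)=V^j_X(s)$. These are the constraints used in [1]. Our decoder returns a member of the signal class, defined below, that is consistent with all the spikes. We shall show that there is only one.

**Why restrict the decoder to the class?** The decoder of [1] minimizes energy over all consistent signals, and its output is a combination of kernels placed at the spike times. Distinct translates of a kernel are linearly independent. For $n=1$ that decoder therefore returns $\alpha K^1(t_1-t)$, with $\alpha\neq0$, only if a spike falls exactly at $t_1$. As $\alpha\to0$, the spikes of (1) tend to a fixed arithmetic progression. With fixed parameters, that decoder is thus inexact even for one component.

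## 4 Signal Class for Perfect Reconstruction

We consider signals
$$X(t)=\sum_p\alpha_pK^{j_p}(t_p-t),\qquad \alpha_p\in\mathbb R,\quad t_p\ge T.$$
Each term is an *atom* with *position* $t_p$. The condition $t_p\ge T$ places the origin of time before the signal. Let $\mathcal G_N$ consist of the sums of at most $N$ atoms, as in [1]. Let $\mathcal H_N\supset\mathcal G_N$ consist of the possibly infinite sums with at most $N$ atoms positioned in any half-open interval of length $T$.

Write $\check f(t)=f(-t)$ and $\partial=d/dt$. The cross-correlations $R^{ji}=K^j*\check K^i$ are continuous and supported in $[-T,T]$, and
$$V^j_X(t)=\sum_p\alpha_pR^{jj_p}(t-t_p).$$
A compactly supported function $R$ is an *exponential spline* if the distribution $Q(\partial)R$ has finite support for some nonzero real polynomial $Q$. Equivalently, $R$ consists of finitely many exponential polynomial pieces. The ensemble is *exceptional* if every $R^{ji}$ is an exponential spline.

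**Perfect Reconstruction Theorem.**

**(a)** *Suppose the kernels are piecewise smooth and the ensemble is not exceptional. For every $N$ there is $\delta_0>0$, depending only on $N$ and the kernels, such that under (1) and (2) with $\delta\le\delta_0$, every $X\in\mathcal G_N$ with $\|X\|_\infty\le b$ is the only member of $\mathcal G_N$ consistent with its spikes.*

**(b)** *Suppose the ensemble is exceptional. There is $N_0$ such that, for every threshold rule and every $b>0$, some nonzero $X\in\mathcal G_{N_0}$ with $\|X\|_\infty\le b$ has the same spike trains as the zero signal.*

**(c)** *Suppose $K^1$ is smooth and the other kernels are arbitrary. Put $\tau=\min\operatorname{supp}K^1$. For every $N$ and $\varepsilon>0$ there is $\delta_0>0$ such that the following holds under (1) and (2) with $\delta\le\delta_0$. If $X,Y\in\mathcal H_N$, $\|X\|_\infty\le b$, and $Y$ is consistent with the spikes that neuron 1 fires against $X$ up to time $t+\tau+\varepsilon$, then $Y=X$ on $(-\infty,t]$.*

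The proof uses three lemmas. We use repeatedly that the convolution of two nonzero compactly supported distributions is nonzero, since their Fourier transforms are entire. The notation $I\Subset J$ means that the closure of $I$ lies in $J$.

**Lemma 1.** *Let $g_1,\dots,g_r$ be locally integrable functions, and let $I\Subset J$ be bounded open intervals. Let*
$$f_m=\sum_{p=1}^r\alpha_{pm}\,g_p(\cdot-x_{pm}),\qquad x_{pm}\to0\ \text{ as } m\to\infty,$$
*where no $f_m$ vanishes identically on $I$. Then there are an open interval $U$ with $I\subset U\Subset J$, a subsequence, numbers $c_m>0$ and polynomials $P_p$ such that*
$$f_m/c_m\longrightarrow Z=\sum_pP_p(\partial)g_p$$
*as distributions on $U$, and $Z$ is nonzero on $U$. The convergence is uniform, with all derivatives, on each compact subset of $U$ near which all the $g_p$ are smooth.*

**Proof.** *Step 1: choice of the interval.* For an open interval $U$, let $\mathcal M(U)$ be the set of restrictions to $U$ of the distributions $\sum_pP_p(\partial)g_p$. It is a finitely generated module of rank at most $r$ over the principal ideal domain $\mathbb R[\partial]$. Its torsion elements solve differential equations with constant coefficients, so they are exponential polynomials.

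Choose intervals $I=U_0\Subset U_1\Subset\dots\Subset U_{r+1}=J$. The restriction maps $\mathcal M(U_{l+1})\to\mathcal M(U_l)$ are onto, so the ranks are nondecreasing in $l$. Two consecutive intervals $U\Subset U'$ therefore have the same rank. The kernel of $\mathcal M(U')\to\mathcal M(U)$ has rank zero, so it consists of exponential polynomials vanishing on $U$. Hence this restriction map is injective.

By the structure theorem for modules over a principal ideal domain,
$$\mathcal M(U')=E\oplus\bigoplus_i\mathbb R[\partial]h_i,\tag{4}$$
where the $h_i$ are free generators and $E$ is the torsion submodule. The space $E$ is a finite-dimensional, $\partial$-invariant space of exponential polynomials. Extended to $\mathbb R$, it is invariant under translation. On $U'$ write $g_p=e_p+\sum_iP_{pi}(\partial)h_i$ with $e_p\in E$, and let $d$ bound the degrees of the $P_{pi}$.

*Step 2: choice of coordinates.* For each $m$, list every $x_{pm}$ exactly $d+1$ times, obtaining nodes $y_0,\dots,y_{q-1}$ with $q=r(d+1)$. We use two classical facts about divided differences with repeated nodes [12]. By Newton's interpolation formula, each functional $\varphi\mapsto\varphi^{(l)}(x_{pm})$ with $l\le d$ is a linear combination of the functionals $\varphi\mapsto\varphi[y_0,\dots,y_k]$ with $k<q$. By the Hermite–Genocchi formula,
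$$\varphi[y_0,\dots,y_k]=\frac1{k!}\int\varphi^{(k)}\,d\pi_{km},$$
where $\pi_{km}$ is a probability measure on the convex hull of the nodes.

These are identities between compactly supported distributions, and we may convolve them with the $h_i$. For large $m$ this gives, on $U$,
$$f_m=\tilde e_m+\sum_i\sum_{k<q}c_{ikm}\,\pi_{km}*h_i^{(k)},\qquad \tilde e_m\in E,\quad c_{ikm}\in\mathbb R.$$

*Step 3: passage to the limit.* Fix a norm on $E$ and put $c_m=\|\tilde e_m\|+\sum_{i,k}|c_{ikm}|$. This is positive because $f_m$ is nonzero on $I$. Along a subsequence, the normalized coefficients converge to a nonzero vector $(e,(c_{ik}))$. The supports of the $\pi_{km}$ shrink to $0$, so
$$f_m/c_m\longrightarrow Z=e+\sum_{i,k}c_{ik}h_i^{(k)}.$$
The $h_i$ are smooth wherever all the $g_p$ are, so the convergence holds in both stated senses. By (4), $Z$ is a nonzero element of $\mathcal M(U')$. By Step 1 it is nonzero on $U$. $\square$

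**Import.** Divided differences are the standard way to handle coalescing translates [13], and compactness of normalized differences is a familiar route to finite determination (see [11]). The difficulty here is that different kernels can cancel on a window, which could make the normalized limit zero. Step 1 prevents this without any independence assumption.

**Lemma 2.** *Fix a finite family of smooth compactly supported functions, an integer $r$ and $\varepsilon>0$. There are $\delta_0,\Gamma>0$ such that*
$$|f(t)|+|f'(t)|\le\Gamma\sup_{s\in S}|f(s)|$$
*for every linear combination $f$ of at most $r$ translates of these functions, every $t$, and every $\delta_0$-dense subset $S$ of $(t-\varepsilon,t+\varepsilon)$.*

**Proof.** We may take $t=0$. If the claim fails, there are such sums $f_m$ and $1/m$-dense subsets $S_m$ of $J=(-\varepsilon,\varepsilon)$ with
$$|f_m(0)|+|f_m'(0)|>m\sup_{S_m}|f_m|.\tag{5}$$
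Discard the terms that vanish on $J$. The remaining shifts are bounded. Along a subsequence the shifts converge and the functions being shifted do not depend on $m$.

Apply Lemma 1 with $I=(-\varepsilon/2,\varepsilon/2)$, and choose $x\in U$ with $Z(x)\ne0$. Since $S_m$ contains points tending to $x$, we have $\liminf_m\sup_{S_m}|f_m|/c_m\ge|Z(x)|>0$. But the left side of (5), divided by $c_m$, is bounded. This is a contradiction. $\square$

**Lemma 3.** *Let $Z=\sum_iB_i*\check K^i$ be nonzero, where the $B_i$ are finitely supported distributions. If $Z*K^j$ has finite support for every $j$, then the ensemble is exceptional.*

**Proof.** Put $F_j=Z*K^j$, which is nonzero. Then $F_l*K^i=F_i*K^l$, and reflection gives $\check F_l*\check K^i=\check F_i*\check K^l$. With $H=\sum_iB_i*\check F_i$ it follows that
$$\check F_l*Z=H*\check K^l.$$
Thus $H$ is nonzero and finitely supported. Convolving with $K^j$ shows that $H*R^{jl}=\check F_l*F_j$ has finite support.

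Translate $H$ so that the first point of its support is $0$. Convolution with $H$ then has the form $R\mapsto P(\partial)R-H_1*R$. Here $P\neq0$, and $H_1$ is finitely supported in $[\gamma,\infty)$ for some $\gamma>0$. By induction on $k$, the distribution
$$P(\partial)^kR^{jl}-H_1^{*k}*R^{jl}$$
has finite support. Its first term is supported in $[-T,T]$ and its second in $[k\gamma-T,\infty)$. These sets are disjoint when $k\gamma>2T$, so $P(\partial)^kR^{jl}$ has finite support. $\square$

**Proof of the Theorem.**

**(a)** The difference $D$ between $X$ and a consistent member of $\mathcal G_N$ has at most $2N$ atoms, and each $V^j_D$ has a $\delta$-dense zero set. We show that this forces $D=0$ when $\delta$ is small.

Sort the positions of $D$ and cut the list at every gap larger than $2T$. The resulting *groups* have potentials with disjoint supports, so each group inherits the zeros of every $V_D^j$. After translation, the positions of a group lie in $[0,4NT]$.

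If no $\delta_0$ exists, we therefore obtain nonzero sums $D_m$ of $2N$ atoms, positioned in $[0,4NT]$, all of whose potentials have $1/m$-dense zero sets. Pass to a subsequence along which the kernel labels are constant and the positions converge to limits $t_p$. Apply Lemma 1 to $g_p=K^{j_p}(t_p-\cdot)$ with $I\supset[-T,4NT]$. We obtain $D_m/c_m\to Z\ne0$ as distributions on $\mathbb R$, with $Z$ of the form in Lemma 3. The convergence is locally uniform outside a finite set $\Sigma_0$.

Let $\Sigma_j$ be a finite set outside which $K^j$ is smooth. Fix $t\notin\Sigma_0+\Sigma_j$, and take $\eta>0$ less than a third of the distance from $t$ to that set. Write $K^j=K_1+K_2$, where $K_1$ is bounded and supported within $\eta$ of $\Sigma_j$, and $K_2$ is smooth with compact support.

The functions $K_2*D_m/c_m$ converge locally uniformly, by convergence of distributions. On $[t-\eta,t+\eta]$, the functions $K_1*D_m/c_m$ use only values of $D_m/c_m$ at distance at least $\eta$ from $\Sigma_0$, so they also converge uniformly. Hence $V^j_{D_m}/c_m\to Z*K^j$ uniformly near $t$. The limit is continuous there and the zeros become dense, so the limit vanishes near $t$.

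Thus every $Z*K^j$ has finite support. By Lemma 3 the ensemble is exceptional, contrary to hypothesis.

**(b)** Choose a real polynomial $Q\neq0$, of degree $d$, such that every $Q(\partial)R^{j1}$ is supported in one finite set $\Sigma\subset[-T,T]$. Put $N_0=d+1$.

The solutions of $Q(\partial)e=0$ form a translation-invariant space of dimension $d$. For each $h>0$ there is therefore a nonzero vector $(a_0,\dots,a_d)$ with $\sum_ka_ke(t-kh)=0$ for all solutions $e$ and all $t$. The signal
$$X(t)=\sum_{k=0}^da_kK^1(t_0+kh-t)$$
is nonzero, and all its potentials vanish outside $\Omega=t_0+\Sigma+[0,dh]$.

Run the threshold rule on the zero input, and let $T^j(t)$ be the resulting thresholds. Choose $t_0>T$, and then $h$, so that $\Omega$ contains no spike of this run. On the compact set $\Omega$, every $T^j$ is continuous and nonzero. Scale $X$ so that $\|X\|_\infty\le b$ and $|V_X^j|<|T^j|$ on $\Omega$ for all $j$. Then $V^j_X(t)=T^j(t)$ holds exactly when $T^j(t)=0$. By induction over the spikes, $X$ and the zero input have the same history.

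**(c)** We may assume $\varepsilon\le T/2$. Put $D=X-Y$. On any open interval of length $2\varepsilon$, the potential $V^1_D$ is a combination of at most $6N$ translates of the smooth functions $R^{1i}$. Take $\delta_0$ from Lemma 2 with $r=6N$.

The zeros of $V_D^1$ are $\delta$-dense up to time $t+\tau+\varepsilon$, so $V^1_D=0$ on $(-\infty,t+\tau]$. Titchmarsh's theorem [14] states that
$$\min\operatorname{supp}(f*g)=\min\operatorname{supp}f+\min\operatorname{supp}g$$
for nonzero locally integrable functions that vanish on a left half-line. Applied to $D$ and $K^1$, it gives $D=0$ on $(-\infty,t]$. $\square$

**Import.** Parts (a) and (b) decide, for every piecewise smooth ensemble, whether thresholds can be fixed in advance for each $N$. Part (c) covers the signal class of [1] for arbitrary continuous kernels once any smooth kernel is added to the ensemble. That kernel need not resemble the components of the signal. If its support begins at $0$, the decoding delay can be made arbitrarily short.

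## 5 Approximate Reconstruction of a Signal

We now allow inputs outside the class and errors in the spike times. Given reported times $\tilde s_k^j$, define the residual of a candidate $Y$ by
$$\rho(Y)=\sup_{j,\,k\ge1}\big|V^j_Y(\tilde s^j_k)-A(\tilde s^j_k-\tilde s^j_{k-1})\big|.$$
We treat two settings together:

- In the *finite setting*, $\mathcal C=\mathcal G_N$ and $\|\cdot\|$ is the $L^2$ norm.
- In the *streaming setting*, $\mathcal C$ is the set of bounded members of $\mathcal H_N$ and $\|\cdot\|$ is the supremum norm. Here we also assume that the Fourier transforms $\widehat K^j$ have no common real zero.

**Approximate Reconstruction Theorem.** *Let all kernels be smooth. In either setting there are $\delta_0,\Gamma>0$, depending only on $N$ and the kernels, with the following property. Suppose that:*

- *$X$ is any input with $\|X\|_\infty\le b$, encoded by (1) and (2);*
- *$|\tilde s_k^j-s_k^j|\le\Delta$ for all $j,k$, where $\delta+2\Delta\le\delta_0$;*
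- *$X^*\in\mathcal C$ satisfies $\rho(X^*)\le\inf_{\mathcal C}\rho+\eta$.*

*Then, with $\lambda=2(M-C)/\delta+b\max_j\|\partial K^j\|_1$,*
$$\|X-X^*\|\le\Gamma\Big(\inf_{Y\in\mathcal C}\|X-Y\|+\lambda\Delta+\eta\Big).$$

**Proof of the Theorem.** We first find $\delta_0$ and $\Gamma_0$ such that
$$\|D\|\le\Gamma_0\max_j\sup_{S^j}|V_D^j|\tag{6}$$
for every difference $D$ of two members of $\mathcal C$ and all $\delta_0$-dense sets $S^j\subset\mathbb R$.

In the finite setting it suffices to treat one group, as defined in the proof of (a), since there are at most $2N$ groups. If (6) fails, there are groups $D_m$ positioned in $[0,4NT]$ and $1/m$-dense sets $S_m$ with $\|D_m\|_2>m\sup_{S_m}|V^1_{D_m}|$. By Lemma 1, along a subsequence $D_m/c_m\to Z\ne0$ uniformly, with supports in a fixed interval. Then $\|D_m\|_2/c_m$ is bounded, while $\sup_{S_m}|V^1_{D_m}|/c_m\to\|Z*K^1\|_\infty>0$. This is a contradiction.

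In the streaming setting, apply Lemma 2 on each window of length $T$, both to $V_D^j$ and to $D$. This gives
$$\|V^j_D\|_\infty\le\Gamma_1\sup_{S^j}|V^j_D|,\qquad\|D'\|_\infty\le\Gamma_2\|D\|_\infty.$$
By dilation, choose a Schwartz function $\psi$ with compactly supported Fourier transform such that $\int\psi=1$ and $\int|t\psi(t)|\,dt\le1/(2\Gamma_2)$. Then $\|D-D*\psi\|_\infty\le\frac12\|D\|_\infty$. Define Schwartz functions $w_j$ by
$$\widehat w_j=\widehat\psi\,\overline{\widehat K^j}\Big/\sum_i|\widehat K^i|^2.$$
Since $\psi=\sum_jK^j*w_j$, we obtain $\|D\|_\infty\le2\sum_j\|w_j\|_1\|V_D^j\|_\infty$, and (6) follows.

The Lipschitz bounds for $V^j_X$ and $A$ give $\rho(X)\le\lambda\Delta$. In both settings there is $c$ with $\|f*K^j\|_\infty\le c\|f\|$. Hence $\rho(Y)\le\lambda\Delta+c\|X-Y\|$ for every $Y\in\mathcal C$.

The reported times of neuron $j$, together with $(-\infty,0]$, form a $(\delta+2\Delta)$-dense set. On this set, $|V^j_{X^*-Y}|\le\rho(X^*)+\rho(Y)\le2\rho(Y)+\eta$. By (6),
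$$\|X-X^*\|\le\|X-Y\|+\Gamma_0\big(2\lambda\Delta+2c\|X-Y\|+\eta\big).$$
Take the infimum over $Y$. $\square$

**Import.** Unlike the bounds in [1, 2], this one needs no frame condition and no spike near each component. At a fixed spike rate it tends to zero with the model and timing errors.

Smoothness is also necessary for (6) to hold in the finite setting for all $N$, even with $S^j=\mathbb R$. If $K^i$ is not smooth, it lies outside some Sobolev space $H^k$. Let $D_h$ be the $k$th difference quotient, with step $h$, of one of its atoms. This is a sum of $k+1$ atoms. As $h\to0$ it converges as a distribution, while $\|D_h\|_2\to\infty$ by Plancherel's theorem and Fatou's lemma. So $D_h/\|D_h\|_2\to0$ weakly in $L^2$. Translates of a kernel over a bounded range form a relatively compact subset of $L^2$. The potentials of these unit vectors therefore tend to zero uniformly, and (6) fails.

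## 6 Kernel Perturbation and Spike Rate

The preceding arguments give no value for $\delta_0$. An explicit value is available after an arbitrarily small random perturbation of one encoding neuron. The atoms still come from arbitrary continuous kernels $K^1,\dots,K^n$.

Let $W=\ell T$ for an integer $\ell\ge1$. Let $\Phi_0$ be any function of bounded variation supported in $[0,W]$, and fix $\eta>0$. Choose $\varphi_i\in C_c^\infty(0,W)$, $i\ge1$, with dense span in $L^2(0,W)$ and $\sum_i\|\varphi_i\|_{C^i}\le\eta$. Choose positive multiples $a_i(u)$ of $u^{i-1}$ with $\sum_i\|a_i\|_{C^1[0,\delta]}\le\eta$. The neuron has kernel and threshold profile
$$\Phi=\Phi_0+\sum_i\xi_i\varphi_i,\qquad\tilde A=A+\sum_i\zeta_ia_i\quad\text{on }[0,\delta].$$
The coordinates of $\omega=(\xi,\zeta)$ are independent and uniform on $[-1,1]$, and are drawn once. We impose (2) with $B=b(\|\Phi_0\|_1+\eta W)+\eta$, so that (3) still holds.

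**Spike Rate Theorem.** *Let $q=(6\ell+4)N+2$ and $\delta=W/q$. With probability one, the following holds simultaneously for all $t$ and all $X,Y\in\mathcal H_N$ with $\|X\|_\infty\le b$. If $Y$ is consistent with the spikes that this neuron fires against $X$ up to time $t+W$, then $Y=X$ on $(-\infty,t]$. For $\mathcal G_N$ in place of $\mathcal H_N$, the value $q=4N+2$ suffices.*

*Conversely, consider any neuron with a compactly supported causal kernel of bounded variation and a $C^1$ threshold profile on $[0,\delta]$ that has negative derivative and changes sign. If it gives distinct spike trains to distinct members of $\mathcal H_N$ bounded by $b$, its spike rate on the zero input is at least $2N/T$.*

The first part adapts the dimension count of Sauer, Yorke and Casdagli [15]. Embedding by interspike intervals was proposed by Sauer [16]. The second part is an analogue of the lower bound for sampling in [17].

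**Proof of the Theorem.** *Step 1: a failure has few parameters.* Suppose $X,Y,t$ violate the conclusion. Put $D=X-Y$ and $a=\min\operatorname{supp}D$, so that $0\le a<t$. By (3), the first $q$ spikes after $a$ lie in $(a,a+W)$. Translate $a$ to $0$ and call these spikes $s_1<\dots<s_q$.

At most $(2\ell+1)N$ atoms contribute to $X$ on $(-W,W)$, and at most $(\ell+1)N$ contribute to $Y$ on $(0,W)$. Keep these atoms, padding with zero amplitudes to a total of $\nu=(3\ell+2)N$. For $\mathcal G_N$ take $\nu=2N$. In both cases $q=2\nu+2$.

Let $u_1,\dots,u_r\in(0,\delta)$ be the distinct values among the intervals $s_k-s_{k-1}$, $2\le k\le q$. The *pattern* of the failure records the kernel labels of the retained atoms and which interval takes which value. There are finitely many patterns, and we fix one.

Let $\theta\in\mathbb R^{2\nu+1}\times(0,\delta)^r$ list the amplitudes, the positions, $s_1$ and the $u_i$. It determines finite sums $X_\theta,Y_\theta$ and all the $s_k$. Choose $k(i)$ with $s_{k(i)}-s_{k(i)-1}=u_i$. The failure gives a zero of the map $F(\theta,\omega)\in\mathbb R^{q+r}$ with components
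$$F_k=\int_0^\infty(X_\theta-Y_\theta)(v)\,\Phi(s_k-v)\,dv\qquad(1\le k\le q),$$
$$F_{q+i}=\tilde A(u_i)-(X_\theta*\Phi)(s_{k(i)})\qquad(1\le i\le r).$$
This map is affine in $\omega$ and jointly continuous. It is locally Lipschitz in $\theta$, because the kernels are bounded, $\|\Phi(\cdot+h)-\Phi\|_1\le|h|\operatorname{Var}\Phi$, and
$$\int_0^\infty K^j(t_p-v)\Phi(s-v)\,dv=\int_{-\infty}^{t_p}K^j(v)\Phi(s-t_p+v)\,dv.$$

*Step 2: the equations are independent.* At the parameter of the failure, the coefficient of $\xi_i$ in $F_k$ is $\int_0^WD(s_k-v)\varphi_i(v)\,dv$. On $(0,W)$, the supports of the functions $D(s_k-\cdot)$ have the distinct right endpoints $s_k$, so these functions are linearly independent. Since the $\varphi_i$ have dense span, some $q$ of the $\xi_i$ act invertibly on $(F_1,\dots,F_q)$.

The variables $\zeta_1,\dots,\zeta_r$ do not enter those components. They act on the remaining ones through a scaled Vandermonde matrix at the distinct points $u_i$. Thus for some set $\Lambda$ of $q+r$ coordinates of $\omega$, the coefficient matrix $L_\Lambda(\theta)$ is invertible.

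*Step 3: counting.* Fix $\Lambda$ and the coordinates of $\omega$ outside $\Lambda$. On the open set where $L_\Lambda(\theta)$ is invertible, the equation $F=0$ expresses $\omega_\Lambda\in\mathbb R^{q+r}$ as a locally Lipschitz function of $\theta$. The dimension of $\theta$ is $q+r-1$, so the image has measure zero.

The set of $\omega$ admitting such a zero is $\sigma$-compact, hence measurable, and by Fubini's theorem it has probability zero. A countable union over patterns and sets $\Lambda$ proves the first part.

*Step 4: the lower bound.* Let the kernel be supported in $[0,W]$. Let $u_0$ be the zero of the threshold profile, so that the resting rate is $1/u_0$. Fix $\sigma>T/N$ and an integer $P$. Take $P$ atoms of $K^1$ with small positive amplitudes and positions near $T+p\sigma$, $1\le p\le P$. Their parameters fill an open subset of $\mathbb R^{2P}$ and give distinct members of $\mathcal H_N$.

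For small amplitudes, the Lipschitz constant of the potential is below the least absolute slope of the profile. Each spike is then the unique root of a strictly monotone function. So $s_k$ depends continuously on the parameters, and tends to $ku_0$ as the amplitudes tend to zero.

All these potentials vanish after $L_P=2T+P\sigma+W$. For small amplitudes, the first $\lfloor L_P/u_0\rfloor+1$ spikes therefore determine the whole train. By invariance of domain, an open subset of $\mathbb R^{2P}$ admits no continuous injection into a Euclidean space of lower dimension. Hence $L_P/u_0+1\ge2P$. Let $P\to\infty$ and then $\sigma\downarrow T/N$. $\square$

**Import.** By (3), the neuron fires at rate at most $(q/W)(M-C)/(M-B)$. Taking $\ell$ and then $M$ large brings this arbitrarily close to $6N/T$, three times the lower bound. The rate does not depend on the number of kernel shapes, the separation of the atoms or the duration of the signal.

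## 7 Examples

**Truncated Gaussians.** Let $K^1(t)=e^{-(t-T/2)^2}$ on $[0,T]$. For $0<t<T$,
$$R^{11}(t)=e^{-t^2/2}\int_{-(T-t)/2}^{(T-t)/2}e^{-2v^2}\,dv.$$
The right side is a nonzero entire function that decays faster than every exponential on the real line, so it is not an exponential polynomial. Part (a) therefore applies to every piecewise smooth ensemble containing this kernel.

**Splines.** If $P(\partial)K^j$ and $Q(\partial)K^i$ have finite support, so does $P(\partial)Q(-\partial)R^{ji}$. The B-spline ensembles used in the experiments of [1] are therefore exceptional. By part (b), no threshold rule gives perfect reconstruction of all their bounded signals once $N$ is large. Adding one smooth neuron restores it by part (c). So does an arbitrarily small random perturbation of one encoding neuron, by Section 6 with $\Phi_0=K^1$.

## 8 Conclusion

Perfect reconstruction from convolve-then-threshold spikes does not require thresholds that know the signal. For piecewise smooth ensembles, the only obstruction is that all cross-correlations are exponential splines. One smooth neuron suffices for arbitrary continuous components, and one randomly perturbed neuron suffices at a rate of optimal order. We leave open the extension of part (a) to infinite streams, the best constant between $2$ and $6$ in the spike rate, and efficient decoding for general kernels.
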